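# Zagrodny's Mean Value Theorem Characterizes Banach and Smith Spaces among Locally Convex Spaces with a Countable Network

Claude

*Autonomous unpublished manuscript*

Let $X$ be a locally convex space with a countable network. We prove that Zagrodny's Mean Value Theorem (MVT) holds for all proper lower semicontinuous functions on $X$, and all their generalized subdifferentials, if and only if $X$ is a Banach space or a Smith space, that is, a dual Banach space with its bounded weak\* topology. The same characterization holds for the integration of subdifferentials and for the monotonicity criterion of convexity. Without a countable network there are further examples. For a regular uncountable cardinal $\kappa$, the three theorems hold in $\ell_\infty(\kappa)$, with uniform convergence on sets of cardinality less than $\kappa$, exactly when $\kappa$ is weakly compact.

Keywords: Mean value theorem, Ekeland's variational principle, generalized subdifferentials, Smith spaces, weakly compact cardinals.

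2020 Mathematics Subject Classification: 49J52, 46A03, 03E55.

## 1. Introduction

Zagrodny's Mean Value Theorem [23, 21] applies to every proper lower semicontinuous (lsc) function on a Banach space. So do two of its main consequences, the integration theorem of Thibault and Zagrodny [22] and the convexity criterion of Correa, Jofré and Thibault [8]. In a locally convex space (lcs) these results may fail, since even a proper lsc convex function can have no subgradient [4]; see [15, 16, 3] for the related supportless convex sets.

Correa, Hantoute and Pérez-Aros [7], continuing [6], recovered the three theorems in lcs in two ways. They either restrict the function to be weakly lsc and epi-pointed, or use subdifferentials taken along a family of Banach subspaces. We ask in which spaces neither device is needed. In particular, does the MVT for all lsc functions force the space to be Banach?

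It does not. The three theorems hold for all proper lsc functions on every Smith space, although an infinite-dimensional Smith space is not metrizable. Our main result is that, among lcs with a countable network, Banach and Smith spaces are the only examples. This class of lcs contains the separable metrizable spaces and the Souslin spaces, and no completeness is assumed. As in [7], the theorems are required for every abstract subdifferential. We do not determine the spaces in which they hold for Clarke's subdifferential alone.

Both directions pass through a form of Ekeland's principle [10] in which the perturbation is a *continuous* seminorm. The principle has known extensions to lcs [12, 17], but these perturb by a supremum of seminorms or by the gauge of a bounded set. Such perturbations are in general discontinuous, so the sum rule does not apply to them. Our version is obtained by an iteration in the style of Borwein and Preiss [2]. Our converse may be compared with Sullivan's theorem [20] that Ekeland's principle characterizes complete metric spaces.

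Section 2 fixes the notation, and Section 3 contains the results. We first prove the variational principle (Theorem 3.5) and the three theorems (Theorem 3.7). As a consequence, epi-pointedness can be dropped for weak\* lsc functions on a dual Banach space with its Mackey topology (Corollary 3.8). The characterization is Theorem 3.9. We end with results that need no countable network: one on Mackey duals (Corollary 3.16), an example that is neither Banach nor Smith (Example 3.17), and the theorem on $\ell_\infty(\kappa)$ (Theorem 3.18).

## 2. Notation

Throughout, $X$ is a real separated lcs with dual $X^*$, and $\operatorname{cs}(X)$ is the set of its continuous seminorms. We refer to [13] for the standard theory. For $\rho\in\operatorname{cs}(X)$ and $S\subseteq X$, we put $d^\rho_S(x):=\inf_{y\in S}\rho(x-y)$ and $\mathbb B_\rho^\circ:=\{x^*\in X^*:x^*\le\rho\}$. The support function of $K\subseteq X^*$ is $\sigma_K$. A function $g\colon X\to\mathbb R$ is *Lipschitz* if, for some $\rho\in \operatorname{cs}(X)$, we have $|g(x)-g(y)|\le\rho(x-y)$ for all $x,y$.

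We write $\Gamma_0(X)$ for the proper lsc convex functions and $\partial$ for the Fenchel subdifferential. The function $\delta_S$ equals $0$ on $S$ and $+\infty$ elsewhere, and $1_S$ is the characteristic function of $S$. The notation $x_\alpha\xrightarrow{f}x$ means that $x_\alpha\to x$ and $f(x_\alpha)\to f(x)$.

A *barrel* is a closed, absolutely convex, absorbing set. The gauge of a bounded barrel is an lsc norm. Whenever a norm $\|\cdot\|$ is given whose closed unit ball $B$ is bounded in $X$, we put
$$\mathcal P:=\{p\in\operatorname{cs}(X):p\le\|\cdot\|\}.$$
Every continuous seminorm is then a multiple of a member of $\mathcal P$.

A *network* is a family of sets such that every open set is a union of some of them. A space with a countable network is hereditarily separable and hereditarily Lindelöf.

A *Smith space* [19, 1] is the dual $E^*$ of a Banach space $E$ with the bounded weak\* topology, which is the topology of uniform convergence on the compact subsets of $E$. Its dual is $E$, its unit ball is compact, and its bounded sets are relatively compact. It has a countable network when $E$ is separable.

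**Definition 2.1.** A point $x\in\operatorname{dom}f$ is a *calm point* of $f\colon X\to\mathbb R\cup\{+\infty\}$ if there is $\rho\in\operatorname{cs}(X)$ with
$$f(y)\ge f(x)-\rho(y-x)\quad\text{for all }y\in X.$$
The space $X$ has the *Ekeland property* if every proper lsc function on $X$ that is bounded below has a calm point. □

## 3. Subdifferentials of arbitrary lsc functions

We use [7, Definition 3.1] with a single operator and the single subspace $X$.

**Definition 3.1.** A multifunction $\hat\partial f\colon X\rightrightarrows X^*$ is a *subdifferential* of a proper function $f$ if:

(a) $\hat\partial f(x)=\emptyset$ for $x\notin\operatorname{dom}f$;

(b) whenever $g$ is convex and Lipschitz and $u\in\operatorname{dom}f$ is a local minimum of $f+g$, there are $u^*\in-\partial g(u)$ and a net $(x_\alpha,x_\alpha^*)$ in $\operatorname{gph}\hat\partial f$ with $x_\alpha\xrightarrow{f}u$, $x^*_\alpha\xrightarrow{w^*}u^*$ and $\liminf_\alpha\langle x_\alpha^*,u-x_\alpha\rangle\ge0$. □

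Clarke's subdifferential $\partial_C$ qualifies in every lcs, since $0\in\partial_Cf(u)+\partial g(u)$ in the situation of (b) [18]. We study the following properties of a pair $(f,\hat\partial f)$, which correspond to Theorems 3.8, 3.11 and 3.17 of [7].

**(MV)** For $a\in\operatorname{dom}f$, $b\ne a$ and real $r\le f(b)$, there are $c=a+t(b-a)$ with $t\in[0,1[$ and a net $(x_\alpha,x_\alpha^*)$ in $\operatorname{gph}\hat\partial f$ such that $x_\alpha\xrightarrow{f}c$, $f(c)-f(a)\le t(r-f(a))$, and
$$\liminf_\alpha\langle x_\alpha^*,b-a\rangle\ge r-f(a),\qquad\liminf_\alpha\langle x^*_\alpha,c-x_\alpha\rangle\ge0.$$

**(IN)** Let $g\in\Gamma_0(X)$ and $\rho\in\operatorname{cs}(X)$, and let $C$ be an open convex set meeting $\operatorname{dom}f$. If $\hat\partial f(x)\subseteq\partial g(x)+\mathbb B_\rho^\circ$ for all $x\in C$, then $C\cap\operatorname{dom}f=C\cap\operatorname{dom}g$, and $|(f-g)(x)-(f-g)(y)|\le\rho(x-y)$ for all $x,y$ in this set.

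**(MO)** If $\hat\partial f$ is monotone, then $f$ is convex.

The two limit inequalities in (MV) imply
$$\liminf_\alpha\langle x_\alpha^*,b-x_\alpha\rangle\ge(1-t)(r-f(a)).\tag{1}$$

The next definition collects what the positive results require. Condition (A1) is familiar from the theory of mixed topologies [5].

**Definition 3.2.** A complete norm on $X$ whose unit ball is bounded in $X$ is *admissible* if:

(A1) $\sum_kc_kp_k\in\operatorname{cs}(X)$ whenever $p_k\in\mathcal P$, $c_k\ge0$ and $\sum_kc_k<\infty$;

(A2) $\inf_C\|\cdot\|=\sup_{p\in\mathcal P}\inf_Cp$ for every nonempty closed set $C\subseteq X$. □

Topological terms refer to the topology of $X$ unless the norm is mentioned.

**Example 3.3.** The norm of a Banach space is clearly admissible. So is the dual norm of a Smith space $E^*$. Indeed, each $p_k\in\mathcal P$ is the support function of a compact subset $K_k$ of the unit ball of $E$, and $\sum_kc_kK_k$ is compact. This gives (A1).

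For (A2), let $0<r<\inf_C\|\cdot\|$. Since $rB$ is compact, there is an absolutely convex neighborhood $V$ of $0$ with $(rB+V)\cap C=\emptyset$. Then $r$ times the gauge of $rB+V$ belongs to $\mathcal P$ and is at least $r$ on $C$. □

The following lemma replaces the norm by a continuous seminorm, at the cost of a small error.

**Lemma 3.4.** *Let $X$ have an admissible norm, let $g$ be lsc and bounded below, and let $\delta,\theta>0$. If $x\in\operatorname{dom}g$ minimizes $g+\delta\|\cdot-x\|$, then there is $p\in\mathcal P$ with $g+\delta p(\cdot-x)\ge g(x)-\theta$.*

**Proof.** The sets $C_i:=\{u:g(x+u)\le g(x)-i\theta/2\}$, $i\ge1$, are closed, and only finitely many are nonempty. On $C_i$ we have $\delta\|\cdot\|\ge i\theta/2$. Applying (A2) and taking a finite maximum, we get $p\in\mathcal P$ with $\delta p\ge(i-1)\theta/2$ on $C_i$ for every $i$.

Given $u$, let $i$ be the largest index with $u\in C_i$, or $i=0$ if there is none. Then
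$$g(x+u)+\delta p(u)\ge g(x)-(i+1)\theta/2+(i-1)\theta/2=g(x)-\theta.\qquad\square$$

**Theorem 3.5.** *Let $X$ have an admissible norm, and let $f$ be proper, lsc and bounded below. If $\varepsilon,\lambda>0$ and $f(w)<\inf f+\varepsilon\lambda$, then there are $x\in X$ and $p\in\mathcal P$ such that $\|x-w\|\le\lambda$, $f(x)\le f(w)$, and $x$ minimizes $f+\varepsilon p(\cdot-x)$.*

**Proof.** Choose positive numbers $\delta_k,\lambda_k$, $k\ge0$, with $\sum\delta_k=\varepsilon$, $\sum\lambda_k=\lambda$ and $f(w)\le\inf f+\delta_0\lambda_0$. Put $g_0:=f$. Since lsc functions are norm lsc, Ekeland's principle gives $x_0$ that minimizes $g_0+\delta_0\|\cdot-x_0\|$ and satisfies $\|x_0-w\|\le\lambda_0$ and $g_0(x_0)\le f(w)$.

Suppose that $x_k$ minimizes $g_k+\delta_k\|\cdot-x_k\|$. Lemma 3.4 gives $p_k\in\mathcal P$ with
$$g_{k+1}:=g_k+\delta_kp_k(\cdot-x_k)\ge g_k(x_k)-\delta_{k+1}\lambda_{k+1}.\tag{2}$$
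As $g_{k+1}(x_k)=g_k(x_k)$, Ekeland's principle gives $x_{k+1}$ that minimizes $g_{k+1}+\delta_{k+1}\|\cdot-x_{k+1}\|$ and satisfies $\|x_{k+1}-x_k\|\le\lambda_{k+1}$ and $g_{k+1}(x_{k+1})\le g_k(x_k)$.

Thus $x_k$ converges in norm to some $x$ with $\|x-w\|\le\lambda$, and $g_k(x_k)$ decreases to a real number $m\le f(w)$. For each $j$ we have $g_j(x)\le\liminf_kg_j(x_k)\le m$. By (2), $\sup_jg_j\ge m$ on $X$. Hence, for all $y$,
$$f(x)+\sum_k\delta_kp_k(x-x_k)\le m\le f(y)+\sum_k\delta_kp_k(y-x_k).$$
The triangle inequality gives the conclusion for $p:=\varepsilon^{-1}\sum_k\delta_kp_k$, which belongs to $\mathcal P$ by (A1). □

We now follow the penalization scheme of [23, 21, 7].

**Lemma 3.6.** *Let $X$ have an admissible norm, let $S$ be a segment or a singleton, and let $\rho_0\in\operatorname{cs}(X)$. Suppose that $h$ is lsc and that $c\in S\cap\operatorname{dom}h$ minimizes $h$ on $S$. Then, for all large $n$, there are $u_n\in X$, $p_n\in\mathcal P$ and a continuous seminorm $\rho_n\ge\rho_0$ such that, with $d_n:=d_S^{\rho_n}$,*
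$$\|u_n-c\|\le1/n,\qquad h(u_n)+d_n(u_n)\le h(c),$$
*and $u_n$ is a local minimum of $h+d_n+\frac1np_n(\cdot-u_n)$. In particular, $h(u_n)\to h(c)$ and $d_n(u_n)\to0$.*

**Proof.** Since $S$ is compact, we can choose $\rho_n\ge\rho_0$ so that $h>h(c)-1/(2n^2)$ on $\{d_n\le1\}$. Put $U:=\{d_1\le1\}$ and $H_n:=h+d_n+\delta_U$. At points of $U$ where $d_n>1$ we have $H_n>h(c)$. Hence $H_n(c)=h(c)<\inf H_n+1/n^2$.

Apply Theorem 3.5 to $H_n$ with $w=c$ and $\varepsilon=\lambda=1/n$. The resulting points $u_n$ converge to $c$, so they eventually lie in the interior of $U$. The last assertion follows from the lower semicontinuity of $h$. □

For use in the corollary below, we allow a second topology in the next statement.

**Theorem 3.7.** *Let $(X,\tau_0)$ have an admissible norm, and let $\tau$ be a locally convex topology between $\tau_0$ and the norm topology, for instance $\tau=\tau_0$. If $f$ is proper and $\tau_0$-lsc, then every subdifferential of $f$ in $(X,\tau)$ satisfies* (MV), (IN) *and* (MO) *in $(X,\tau)$.*

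**Proof.** *(MV).* Choose a $\tau_0$-continuous functional $x^*$ with $\langle x^*,b-a\rangle=r-f(a)$, and a $\tau_0$-continuous seminorm $\rho_0$ with $\rho_0(b-a)>0$. The function $h:=f-x^*$ satisfies $h(a)\le h(b)$. It therefore attains its minimum on $S:=[a,b]$ at some $c=a+t(b-a)$ with $t<1$. The inequality $h(c)\le h(a)$ reads $f(c)-f(a)\le t(r-f(a))$.

Apply Lemma 3.6 in $(X,\tau_0)$. Then $u_n\xrightarrow{f}c$ for $\tau$, and $u_n$ is a $\tau$-local minimum of $f+g_n$, where
$$g_n:=-x^*+d_n+\tfrac1np_n(\cdot-u_n).$$
Let $u_n^*\in-\partial g_n(u_n)$ be given by Definition 3.1. The subgradient inequality shows that
$$\langle u_n^*,w\rangle\ge\langle x^*,w\rangle-\|w\|/n\quad\text{whenever }d_n(u_n+w)\le d_n(u_n).\tag{3}$$

Take $y_n\in S$ with $d_n(u_n)=\rho_n(u_n-y_n)$. Since $\rho_0(y_n-c)\le d_n(u_n)+\rho_0(u_n-c)\to0$, we have $y_n\ne b$ for large $n$. So (3) applies to $w=s(b-a)$ for small $s>0$. It also applies to $w=c-u_n$. Therefore
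$$\liminf_n\langle u_n^*,b-a\rangle\ge r-f(a),\qquad\liminf_n\langle u_n^*,c-u_n\rangle\ge0.$$

Let $V$ be an open neighborhood of $c$ and let $\eta>0$. Take $n$ large, and then a sufficiently late term $(z,z^*)$ of the net that Definition 3.1 associates with $u_n$. We obtain $z\in V$, $|f(z)-f(c)|<\eta$, $\langle z^*,b-a\rangle>r-f(a)-\eta$ and
$$\langle z^*,c-z\rangle=\langle z^*,c-u_n\rangle+\langle z^*,u_n-z\rangle>-\eta.$$
These pairs, indexed by $(V,\eta)$, form the required net.

In the same way, Lemma 3.6 with $h=f$ and $S=\{a\}$ shows that
$$\text{for each }a\in\operatorname{dom}f\text{ there is a net }a_\alpha\xrightarrow{f}a\text{ with }\hat\partial f(a_\alpha)\ne\emptyset.\tag{4}$$

*(IN).* Let $a\in C\cap\operatorname{dom}f$ and $b\in C\cap\operatorname{dom}g$ be distinct, and apply (MV) with a real $r\le f(b)$. Eventually $x_\alpha\in C$, and then $\langle x_\alpha^*,b-x_\alpha\rangle\le g(b)-g(x_\alpha)+\rho(b-x_\alpha)$. By (1), the lower semicontinuity of $g$ and its convexity,
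$$r-f(a)-\rho(b-a)\le\frac{g(b)-g(c)}{1-t}\le g(2b-a)-g(b).$$
As $r\le f(b)$ is arbitrary,
$$f(b)-f(a)\le g(2b-a)-g(b)+\rho(b-a).\tag{5}$$

Suppose in addition that $a\in\operatorname{dom}g$, and put $a_i:=a+\frac iN(b-a)$. Apply (5) successively to the pairs $(a_{i-1},a_i)$, $1\le i\le N-1$, and add. This gives $f(a_{N-1})-f(a)\le g(b)-g(a_1)+\rho(b-a)$. Letting $N\to\infty$ and using lower semicontinuity, we get
$$f(b)+g(a)\le f(a)+g(b)+\rho(b-a).\tag{6}$$

Every point of $C$ at which $\hat\partial f$ is nonempty lies in $\operatorname{dom}f\cap\operatorname{dom}g$. So (4) shows that $C\cap\operatorname{dom}g\ne\emptyset$, and that (6) extends to all $a\in C\cap\operatorname{dom}f$ and $b\in C\cap\operatorname{dom}g$. The right-hand side of (6) is finite, so these two sets coincide. Exchanging $a$ and $b$ completes the proof of (IN).

*(MO).* Let $b^*\in\hat\partial f(b)$ and $a\in\operatorname{dom}f\setminus\{b\}$. By (1) with $r=f(b)$, and by monotonicity,
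$$(1-t)(f(b)-f(a))\le\lim_\alpha\langle b^*,b-x_\alpha\rangle=(1-t)\langle b^*,b-a\rangle.$$
Thus $\hat\partial f\subseteq\partial f\subseteq\partial f^{**}$, and the biconjugate $f^{**}$ is proper by (4). Now (IN), with $\rho=0$ and $C=X$, shows that $f$ and $f^{**}$ differ by a constant. □

The next corollary removes epi-pointedness from [7, Theorem 3.8(b)] for these topologies on dual spaces. For convex functions, subgradients in the predual are already provided by the Brøndsted–Rockafellar theorem; see [9].

**Corollary 3.8.** *Let $E$ be a Banach space. Give $X=E^*$ a locally convex topology between the bounded weak\* topology and the Mackey topology $\tau(E^*,E)$, so that $X^*=E$. Then every subdifferential of every proper weak\* lsc function satisfies* (MV), (IN) *and* (MO). *For $\partial_C$, the points $x_\alpha$ in* (MV) *can be taken to form a norm convergent sequence.*

**Proof.** Combine Example 3.3 and Theorem 3.7. For $\partial_C$, we can take $u_n^*\in\partial_Cf(u_n)$ in the proof of (MV). □

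We come to the main result.

**Theorem 3.9.** *If $X$ has a countable network, then the following statements are equivalent:*

(i) *$X$ is isomorphic to a Banach space or to a Smith space;*

(ii) *every subdifferential of every proper lsc function on $X$ satisfies* (MV);

(iii) *every subdifferential of every proper lsc function on $X$ satisfies* (IN);

(iv) *every subdifferential of every proper lsc function on $X$ satisfies* (MO);

(v) *$X$ has the Ekeland property.*

The proof rests on five lemmas. In them, $X$ is not assumed to have a countable network unless this is stated.

**Lemma 3.10.** *Each of* (ii), (iii) *and* (iv) *implies* (v).

**Proof.** Let $f$ be proper, lsc and bounded below, with no calm point. Suppose that $u\in\operatorname{dom}f$ is a local minimum of $f+g$ for a Lipschitz function $g$. Then, for some $\rho\in\operatorname{cs}(X)$, we have $f(y)\ge f(u)-\rho(y-u)$ whenever $\rho(y-u)<1$. Since $f$ is bounded below, a multiple of $\rho$ makes $u$ a calm point, a contradiction. Hence the empty multifunction is a subdifferential of $f$.

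The function $f$ has no minimum, so $\operatorname{dom}f$ contains two points $a\ne b$, and (MV) fails. Property (IN) fails too, since with $g=0$, $\rho=0$ and $C=X$ it would make $f$ constant.

Finally, put $m:=(a+b)/2$ and choose $x^*$ with $\langle x^*,b-m\rangle=1$. For large $M$, the function $f+M\max\{0,1-|\langle x^*,\cdot-m\rangle|\}$ is not convex. It is lsc, bounded below and has no calm point, so (MO) fails for its empty subdifferential. □

**Lemma 3.11.** *Let $X$ have the Ekeland property, and let $(p_k)_{k\ge1}$ be a sequence in $\operatorname{cs}(X)$.*

(a) *There is $\rho\in\operatorname{cs}(X)$ such that each $p_k$ is bounded by a multiple of $\rho$.*

(b) *If $p_k\to0$ pointwise, then $\sup_k2^{-k}p_k$ is continuous.*

(c) *If $X$ is the union of an increasing sequence of nonempty closed absolutely convex sets $B_k$, then some $B_k$ is absorbing.*

**Proof.** (a) We may assume that $(p_k)$ is increasing. Let $x$ be a calm point, with seminorm $\rho$, of the continuous function $f:=\sum_k2^{-k}(1+p_k)^{-1}$. Suppose that some $p_n$ is not bounded by a multiple of $\rho$, and take the least such $n$. There are $u_i$ with $\rho(u_i)\to0$ and $p_n(u_i)\to\infty$. Then
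$$f(x+u_i)\to\sum_{k<n}2^{-k}(1+p_k(x))^{-1}<f(x),$$
contrary to calmness.

For the other two parts, given a seminorm $p$, put
$$\varphi_p:=\min\{p,1\},\qquad\Delta_p(x,u):=\varphi_p(x+u)+\varphi_p(x-u)-2\varphi_p(x).$$
The function $\varphi_p$ is subadditive, and $\varphi_p(x+u)+\varphi_p(x-u)\ge\min\{1,2\max\{p(x),p(u)\}\}$. Hence
$$\Delta_p(x,u)\ge\begin{cases}-2\varphi_p(u)&\text{always},\\0&\text{if }p(x)\le1/4,\\1/2&\text{if }p(x)\le1/4\text{ and }p(u)\ge1.\end{cases}\tag{7}$$
For any countable family of continuous seminorms $p_i$ and summable weights $\eta_i>0$, the function $-\sum_i\eta_i\varphi_{p_i}$ is bounded and continuous. Calmness therefore gives $x\in X$ and $\rho\in\operatorname{cs}(X)$ with
$$\sum_i\eta_i\Delta_{p_i}(x,u)\le2\rho(u)\quad\text{for all }u\in X.\tag{8}$$

(b) Use (8) with $\eta_k=2^{-k}$. Choose $N$ such that $p_k(x)\le1/4$ for $k\ge N$, and put $\rho':=\rho+\sum_{k<N}2^{-k}p_k$. If $k\ge N$ and $p_k(u)=1$, then (7) and (8) give $2^{-k-1}\le2\rho'(u)$. Thus $2^{-k}p_k\le4\rho'$ for all $k$.

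(c) Otherwise there are $z_k$ with $sz_k\notin B_k$ for all $s>0$. Put $\eta_{k,j}:=2^{-k-j}$ for $k,j\ge1$. We define seminorms $p_{k,j}$ by induction on $k$. By dominated convergence,
$$\omega_k(s):=\sum_{l<k}\sum_j\eta_{l,j}\varphi_{p_{l,j}}(sz_k)\to0\quad\text{as }s\downarrow0.$$
Choose $s_{k,j}\in\,]0,4^{-j}]$ with $\omega_k(s_{k,j})\le\eta_{k,j}/8$. Separating $s_{k,j}z_k$ from $4B_k$, we get $p_{k,j}\in\operatorname{cs}(X)$ with $p_{k,j}\le1/4$ on $B_k$ and $p_{k,j}(s_{k,j}z_k)\ge1$.

Let $x$ and $\rho$ satisfy (8) for this family, and fix $k$ with $x\in B_k$. Taking $u=s_{k,j}z_k$ in (7) and (8), we obtain
$$2^{-k-j-2}\le\eta_{k,j}/2-2\omega_k(s_{k,j})\le2\cdot4^{-j}\rho(z_k).$$
This is false for large $j$. □

In the next three lemmas, $B$ is a bounded barrel in $X$ and $\|\cdot\|$ is its gauge.

**Lemma 3.12.** *If $X$ has the Ekeland property, then $\|\cdot\|$ is complete.*

**Proof.** Let $\|v_n\|\le4^{-n}$. The series $\sum_nv_n$ converges to a point $z$ of the completion $\widehat X$ of $X$. It suffices to show that $z\in X$, for then the series converges in norm because $B$ is closed.

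Suppose that $z\notin X$. For $x\in X$, define
$$f(x):=\inf\Big\{\sum_{n\in A}2^{-n}:A\subseteq\mathbb N,\ x=\sum_{n\notin A}v_n\Big\}.$$
Both sums depend continuously on $A$ in the compact space $\{0,1\}^{\mathbb N}$. So the infimum is attained when finite, and the sublevel sets of $f$ are traces on $X$ of compact subsets of $\widehat X$. Thus $f$ is lsc and nonnegative, and $f(0)\le1$.

Let $A$ realize the infimum at $x\in\operatorname{dom}f$. It is infinite, since $z\notin X$. For $n\in A$ we have $f(x+v_n)\le f(x)-2^{-n}$, whereas $\rho(v_n)=O(4^{-n})$ for each $\rho\in\operatorname{cs}(X)$. So $f$ has no calm point, a contradiction. □

The following construction is the source of the dichotomy. It produces a function that can always be lowered by steps that are small in $X$ but large in norm.

**Lemma 3.13.** *Let $q\in\operatorname{cs}(X)$, and let $\nu\colon X\to\mathbb R$ be a seminorm that is lsc with respect to $q$. Suppose that for every $\varepsilon>0$ there is a sequence $(y_n^\varepsilon)_n$ in $X$ such that:*

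(a) *$q(y_n^\varepsilon)\le\varepsilon$ and $\nu(y_n^\varepsilon)\ge1/\varepsilon$ for all $n$;*

(b) *$(y_n^\varepsilon)_n$ has no $q$-cluster point in $X$;*

(c) *$\inf_np(y_n^\varepsilon)\le\varepsilon$ for every $p\in\mathcal P$.*

*Then $X$ does not have the Ekeland property.*

**Proof.** To each finite sequence $s$ of pairs of positive integers, of length $|s|$, we assign $x_s\in X$, $v_s\in\mathbb R$ and $r_s>0$. Start with $x_\emptyset=0$, $v_\emptyset=0$ and $r_\emptyset=1$. Given $s$ and $j$, choose $\varepsilon(s,j)\in\,]0,4^{-j}r_s]$ with $1/\varepsilon(s,j)>\nu(x_s)+|s|+1$. For $t=s^\frown(j,n)$, put
$$x_t:=x_s+y_n^{\varepsilon(s,j)},\qquad v_t:=v_s-2^{-j}r_s.$$
Then $\nu(x_t)>|t|$, so we can choose $0<r_t\le2^{-j-n}r_s$ such that
$$q(x-x_t)\le r_t\implies\nu(x)>|t|.\tag{9}$$
Induction on $|t|-|s|$ gives
$$q(x_t-x_s)\le r_s\quad\text{and}\quad|v_t-v_s|\le r_s\qquad\text{whenever }t\text{ extends }s.\tag{10}$$

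We claim that $G:=\bigcup_s\{(x,v_s):q(x-x_s)=0\}$ is closed in $(X,q)\times[-1,0]$. Otherwise some sequence $(x_{t_m},v_{t_m})$ converges in this space to a point $(x,v)\notin G$.

Suppose that infinitely many $t_m$ extend $s$. Only finitely many equal $s$, so along a subsequence $t_m$ extends $s^\frown(j_m,n_m)$. If $(j_m)$ were unbounded, then (10), applied to these successors of $s$, would give $q(x-x_s)=0$ and $v=v_s$. Hence we may take $j_m=j$ constant. If $(n_m)$ were unbounded, then (10) would make $x-x_s$ a $q$-cluster point of $(y_n^{\varepsilon(s,j)})_n$. Hence infinitely many $t_m$ extend one immediate successor of $s$.

By induction, for each $k\ge1$ there is $s$ of length $k$ that is extended by infinitely many $t_m$. Then $q(x-x_s)\le r_s$, and (9) gives $\nu(x)>k$. This is impossible for large $k$, which proves the claim.

It follows that $f(x):=\min\{v:(x,v)\in G\}$, with $\min\emptyset=+\infty$, is proper, lsc and bounded below. Let $x\in\operatorname{dom}f$, and take $s$ with $q(x-x_s)=0$ and $f(x)=v_s$. Let $\rho\in\operatorname{cs}(X)$, say $\rho\le M\|\cdot\|$ with $M>0$. By (c), for each $j$ some $y=y_n^{\varepsilon(s,j)}$ satisfies $\rho(y)\le2M4^{-j}r_s$. On the other hand, $f(x+y)\le f(x)-2^{-j}r_s$. Taking $j$ large, we see that $x$ is not a calm point. □

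**Lemma 3.14.** *Let $X$ have the Ekeland property.*

(a) *If $B$ is not precompact, then $0$ is not in the closure of any countable subset of $X\setminus B$.*

(b) *If $B$ is precompact and $X$ has a countable network, then $B$ is compact.*

(c) *If $B$ is compact, then $X$ is a Smith space.*

**Proof.** In (a) and (b) we argue by contradiction, using Lemma 3.13. Once $q$ and $\varepsilon$ are given, we fix $\delta\in\,]0,\varepsilon]$ with $\delta q\le\varepsilon/2$ on $B$, and put $R:=\delta+1/\varepsilon$.

(a) There are $q\in\operatorname{cs}(X)$ and $u_n\in B$ with $q(u_n-u_m)\ge1$ for $n\ne m$. Suppose that $D\subseteq X\setminus B$ is countable and $0\in\overline D$. For $e\in D$, choose $e^*\in X^*$ with $|e^*|\le\|\cdot\|$ and $\langle e^*,e\rangle>1$. By Lemma 3.11(a), we may enlarge $q$ so that every $e^*$ is $q$-continuous. Then $\nu:=\sup_{e\in D}|e^*|$ is $q$-lsc and $\nu\le\|\cdot\|$.

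Given $\varepsilon$, let $(e_n)$ enumerate $\{e\in D:Rq(e)<\delta/4\}$. This set still has $0$ in its closure. Put $y_n^\varepsilon:=\delta u_n+Re_n$. Then
$$q(y_n^\varepsilon)\le\varepsilon,\qquad\nu(y_n^\varepsilon)\ge R-\delta=1/\varepsilon,\qquad q(y_n^\varepsilon-y_m^\varepsilon)\ge\delta/2\quad(n\ne m).$$
Moreover, $\inf_np(y_n^\varepsilon)\le\delta$ for $p\in\mathcal P$. This contradicts Lemma 3.13.

(b) Suppose that $B$ is not compact. Then $X$ is infinite-dimensional. Being closed and Lindelöf, $B$ contains a sequence $(u_k)$ with no cluster point in $X$. Every open subset of $X$ is a countable union of open balls of continuous seminorms. So Lemma 3.11(a) gives $q\in\operatorname{cs}(X)$ for which $B$ and all the sets $\overline{\{u_k:k\ge m\}}$ are $q$-closed. Thus $\nu:=\|\cdot\|$ is $q$-lsc, and $(u_k)$ has no $q$-cluster point.

For $p\in\operatorname{cs}(X)$ and $\theta>0$, we have $p\le\theta\|\cdot\|$ on some subspace of finite codimension. Indeed, cover $B$ by finitely many $p$-balls with radius $\theta/2$ and centers $b_i$. Choose $b_i^*\in\mathbb B_p^\circ$ with $\langle b_i^*,b_i\rangle=p(b_i)$. If $x\in B\cap\bigcap_i\ker b_i^*$, then, for a suitable $i$,
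$$p(x)\le p(x-b_i)+\langle b_i^*,b_i-x\rangle\le\theta.$$

In particular, there is a $k$-dimensional subspace $X_k$ on which $q\le\|\cdot\|/k$. Let $F_k$ be a finite $1/k$-net, for the norm, in the unit sphere of $X_k$. Any subspace of finite codimension meets this sphere when $k$ is large. Hence $\min_{F_k}p\to0$ for every $p\in\mathcal P$.

Given $\varepsilon$, let $(y_n^\varepsilon)$ list the vectors $\delta u_k+Re$, with $k\ge2R/\varepsilon$ and $e\in F_k$, in order of increasing $k$. Conditions (a) and (c) of Lemma 3.13 hold. Condition (b) holds as well: each $F_k$ is finite and $\max_{F_k}q\to0$, so a $q$-cluster point of $(y_n^\varepsilon)$ would be one of $(\delta u_k)$. This is again a contradiction.

(c) Let $E$ be $X^*$ with the norm $\|x^*\|:=\sup_B|x^*|$. By the Mackey–Arens theorem, the dual of $E$ is $X$. By Ascoli's theorem, the equicontinuous subsets of $X^*$ are precompact in $E$.

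Conversely, let $\|x_n^*\|\to0$, and put
$$p_k:=2^k\max\{|x_n^*|:4^{-k-1}<\|x_n^*\|\le4^{-k}\},\qquad\max\emptyset:=0.$$
These are continuous seminorms with $p_k\le2^{-k}\|\cdot\|$. So $(x_n^*)$ is equicontinuous by Lemma 3.11(b).

In particular, if $\|x_n^*\|\le4^{-n}$, then $(2^nx_n^*)$ is equicontinuous and $\sum_nx_n^*\in X^*$. Thus $E$ is a Banach space. Each compact subset of $E$ lies in the closed absolutely convex hull of a null sequence, and is therefore equicontinuous. Hence $X$ carries the topology of uniform convergence on the compact subsets of $E$. □

**Proof of Theorem 3.9.** By Example 3.3 and Theorem 3.7, (i) implies (ii), (iii) and (iv). Each of these implies (v) by Lemma 3.10.

Assume (v), and let $\mathcal N$ be a countable network. Lemma 3.11(a) gives $\rho\in\operatorname{cs}(X)$ that is unbounded on every unbounded member of $\mathcal N$. Each $x\in X$ belongs to a member of $\mathcal N$ contained in $\{\rho(\cdot-x)<1\}$, and this member must be bounded. So $X$ is a countable union of bounded sets. By Lemma 3.11(c), it contains a bounded barrel $B$.

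If $B$ is precompact, then $X$ is a Smith space by Lemma 3.14(b) and (c). Otherwise, apply Lemma 3.14(a) to a countable dense subset of $X\setminus B$. It shows that $B$ is a neighborhood of $0$, and $X$ is a Banach space by Lemma 3.12. □

**Remark 3.15.** One fixed operator suffices to test (ii)–(iv). Let $\hat\partial f(x):=\partial_Cf(x)$ if $x\in\operatorname{dom}f$ is a local minimum of $f+\rho(\cdot-x)$ for some $\rho\in\operatorname{cs}(X)$, and let $\hat\partial f(x):=\emptyset$ otherwise. This is a subdifferential of every proper lsc function. It agrees with $\partial$ on convex functions and with $\partial_C$ on Lipschitz functions, and it is empty for the functions used in Lemma 3.10.

Theorem 3.9 also shows that (ii)–(v) are not preserved by products. They hold in $\ell_2$ with either the norm topology or the bounded weak topology, and they fail in the product of these two spaces. □

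We now drop the countable network. By Theorem 3.7 and Lemma 3.10, statements (ii)–(v) all hold if $X$ has an admissible norm, and they all fail if (v) fails.

**Corollary 3.16.** *Let $E$ be any Banach space and let $X=(E^*,\tau(E^*,E))$. Each of* (ii)–(v) *holds if and only if $E$ is reflexive or has the Schur property.*

**Proof.** If $E$ is reflexive, then $X$ is a Banach space. If $E$ has the Schur property, then its weakly compact sets are compact, and $X$ is a Smith space.

Conversely, assume (v). The dual unit ball $B$ is a bounded barrel in $X$. Suppose first that it is precompact, and let $(e_n)$ be weakly null in $E$. By Krein's theorem, $\sup_n|\langle\cdot,e_n\rangle|$ is a continuous seminorm on $X$. Since $B$ is totally bounded for it, $\langle\cdot,e_n\rangle\to0$ uniformly on $B$. So $E$ has the Schur property.

Suppose now that $B$ is not precompact. Let $Y$ be a separable closed subspace of the Banach space $E^*$. Apply Lemma 3.14(a) to a countable norm dense subset of $Y\setminus B$. We obtain a weakly compact absolutely convex set $K\subseteq E$ with $\|\cdot\|\le\sigma_K$ on $Y$. The canonical image of $K$ in $Y^*$ is weakly compact and, by separation, contains the unit ball of $Y^*$. Thus every such $Y$ is reflexive, and so are $E^*$ and $E$. □

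Taking $E=L^1[0,1]$, we see that "weak\* lsc" cannot be replaced by "lsc" in Corollary 3.8. The next example shows that the countable network cannot be omitted from Theorem 3.9. It uses a closing-off argument familiar from the theory of $\Sigma$-products [11].

**Example 3.17.** Let $\Gamma$ be uncountable. Give $X=\ell_2(\Gamma)$ the topology generated by the seminorms $p_A(x):=\|x1_A\|$, where $A\subseteq\Gamma$ is countable. There is no continuous norm on $X$, and the unit ball is bounded but not precompact. So $X$ is neither a Banach space nor a Smith space. We show that the Hilbert norm is admissible, so that (ii)–(v) hold.

Each $p\in\mathcal P$ vanishes on the kernel of some $p_A$, and then $p(x)=p(x1_A)\le p_A(x)$. Taking countable unions gives (A1).

For (A2), let $C$ be nonempty and closed, and put $D:=\sup_Ad_C^{p_A}$. The function $D$ vanishes exactly on $C$, and at each $u$ the supremum is attained by a countable set $A(u)$. In countably many steps, we find a countable $A$ that contains $A(u)$ for every finitely supported rational vector $u$ with support in $A$. The functions $D$ and $d_C^{p_A}$ agree at these vectors and are norm continuous, so they agree on $\ell_2(A)$. For $y\in C$ we get $D(y1_A)=d_C^{p_A}(y1_A)=0$, that is, $y1_A\in C$. Hence $\inf_C\|\cdot\|\le\inf_Cp_A$. □

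For the supremum norm, the answer depends on large cardinals. An uncountable regular cardinal $\kappa$ is *weakly compact* if and only if $2^\lambda<\kappa$ for all $\lambda<\kappa$, and every tree of height $\kappa$ whose levels have cardinality less than $\kappa$ has a branch of length $\kappa$ [14, Chapter 9].

**Theorem 3.18.** *Let $\kappa$ be an uncountable regular cardinal. Give $X=\ell_\infty(\kappa)$ the topology of uniform convergence on sets of cardinality less than $\kappa$. Each of* (ii)–(v) *holds if and only if $\kappa$ is weakly compact.*

**Proof.** The topology is generated by the seminorms $p_\beta(x):=\sup_{\xi<\beta}|x(\xi)|$, $\beta<\kappa$.

Suppose that $\kappa$ is weakly compact. We show that the supremum norm is admissible. Condition (A1) follows as in Example 3.17. Let $C$ be nonempty and closed, let $r>\sup_\beta\inf_Cp_\beta$, and choose $y_\beta\in C$ with $p_\beta(y_\beta)\le r$. The restrictions $y_\beta|_\gamma$, $\gamma\le\beta<\kappa$, form a tree of height $\kappa$ whose level $\gamma$ has at most $2^{|\gamma|+\aleph_0}<\kappa$ elements. A branch of length $\kappa$ defines $y\colon\kappa\to[-r,r]$ that agrees on each proper initial segment with a member of $C$. Thus $y\in C$, which proves (A2).

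Suppose now that $\kappa$ is not weakly compact. We first find $a_\alpha\in\{0,1\}^\kappa$, $\alpha<\kappa$, such that
$$\text{for each }b\in\{0,1\}^\kappa\text{ there is }\beta<\kappa\text{ with }a_\alpha|_\beta\ne b|_\beta\text{ for all }\alpha\ge\beta.\tag{11}$$
If $2^\lambda\ge\kappa$ for some $\lambda<\kappa$, choose the $a_\alpha$ with distinct restrictions to $\lambda$. Otherwise there is a tree of height $\kappa$, with levels of cardinality less than $\kappa$, that has no branch of length $\kappa$. Identify its set of nodes with $\kappa$, and let $a_\alpha$ be the characteristic function of the predecessors of a node of level $\alpha$. If (11) failed for $b$, then $b^{-1}(1)$ would be a chain meeting every level, which is impossible.

Extend $p_\beta$ to pairs by taking the maximum, and put
$$M_n:=\{(4^{-n}a_\alpha,\,n1_{\{\alpha\}}):\alpha<\kappa\}\subseteq X\times X,\qquad n\ge1.$$
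Each $M_n$ is closed. Indeed, a point of its closure has the form $(4^{-n}b,w)$ with $b\in\{0,1\}^\kappa$. Take $\beta$ from (11). The members of $M_n$ with $\alpha\ge\beta$ are at $p_\beta$-distance at least $4^{-n}$ from this point. Those with $\alpha<\beta$ are at $p_\beta$-distance at least $n$ from each other. So some neighborhood of the point contains just one member of $M_n$, and the point equals that member.

Since $\kappa\times\mathbb N\times\{0,1\}$ has cardinality $\kappa$, the space $X$ is isomorphic to the space of norm bounded sequences $x=(x_n)$ in $X\times X$, with the seminorms $\pi_\beta(x):=\sup_np_\beta(x_n)$. On this space, define
$$f(x):=\begin{cases}-\sum_n2^{-n}1_{M_n}(x_n)&\text{if }x_n\in M_n\cup\{0\}\text{ for all }n,\\+\infty&\text{otherwise.}\end{cases}$$
The function $f$ is proper, lsc and bounded below.

If $x\in\operatorname{dom}f$, then boundedness forces $x_n=0$ for all large $n$. For such $n$ and any $\beta$, replace $x_n$ by $(4^{-n}a_\beta,n1_{\{\beta\}})$. This lowers $f$ by $2^{-n}$ and moves $x$ by at most $4^{-n}$ in $\pi_\beta$. Every continuous seminorm is bounded by a multiple of some $\pi_\beta$, so $x$ is not a calm point. Hence (v) fails, and so do (ii)–(iv). □
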